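# A hidden Poisson process in the spectra of disordered one-channel rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak disorder splits the doublets of a clean ring. To first order, neighbouring splittings are independent and follow the Wigner surmise. We ask what remains of this independence beyond perturbation theory. We consider two one-channel rings, one with scatterers drawn from a one-parameter family of distributions and one with a white-noise potential. For both, independence holds exactly at every disorder strength, once each splitting is replaced by the area under the imaginary part of the Bloch phase across the gap. These areas are independent exponential variables. For white noise, a sample-dependent unfolding therefore turns the entire spectrum into a Poisson process. The same law holds asymptotically for neighbouring gaps of the Anderson ring away from the band centre, when its length is proportional to the localization length. If the band edges are also avoided, the limiting splittings are bounded by independent Wigner variables, and we bound their distance from the Wigner and Poisson limits.

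## I. INTRODUCTION

The levels of a clean ring come in regularly spaced degenerate pairs. The levels of a ring much longer than the localization length are locally uncorrelated. Dittrich, Mehlig, Schanz, Smilansky, Pollner and Vattay [1] described the first stage of the passage between these two spectra. One of their models was the Anderson ring

$$-(\psi_{m+1}-2\psi_m+\psi_{m-1})+V_m\psi_m=E\psi_m,\qquad \psi_{m+N}=\psi_m, \tag{1}$$

with independent potentials of variance $\sigma^2$. First-order perturbation theory gave them independent splittings distributed according to the Wigner surmise, and hence the long-time form factor

$$K(\tau)=1+A(2\alpha),\qquad A(2\alpha)=\langle\cos(2\alpha\sqrt{\xi})\rangle,\qquad \alpha=\tfrac12\pi\tau\sigma\sqrt N. \tag{2}$$

Here $\xi$ is a standard exponential variable, $\mathrm{Prob}(\xi>x)=e^{-x}$.

At one end of the transition the splittings are thus square roots of independent exponential variables. At the other end the spacings are themselves independent exponential variables. We ask whether a single family of such variables underlies the whole transition, including the regime in which different doublets mix.

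The variables are defined as follows. Let $\Delta(E)$ be the trace of the $2\times2$ transfer matrix around the ring. The levels at flux $\theta$ solve $\Delta(E)=2\cos\theta$, and they sweep out bands as $\theta$ varies. Let $G_j$ be the open gap between bands $j$ and $j+1$. The corresponding closed interval $\bar G_j$ is a single point if the bands touch. The edges of the even gaps are the doublets at $\theta=0$, and those of the odd gaps are the doublets at $\theta=\pi$.

We denote by $\kappa(E)$ the logarithm of the spectral radius of the transfer matrix. It is harmonic in the complex $E$ plane wherever it is positive, and for real $E$

$$\kappa(E)=\operatorname{arccosh}\max(1,|\Delta(E)|/2). \tag{3}$$

Our main objects are the *gap areas*

$$S_j=\int_{G_j}\kappa(E)\,dE. \tag{4}$$

Over a narrow gap the graph of $\kappa$ is half an ellipse, and the area is proportional to the square of the width. In the localized regime $\kappa$ is nearly constant, and the area is proportional to the width. This suggests that the areas are the variables we seek.

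Much is known about the open chain. Poisson statistics in the localized regime go back to Molchanov [2]. Kritchevski, Valkó and Virág [3] described the levels by a stochastic differential equation when the length is comparable to the localization length. Dumaz and Labbé [4] treated both regimes for white noise. For the white-noise ring, the law of the ground state was found in [5], and the first-order splitting is treated in [6]. These results do not provide an explicit joint law for the gaps of a ring.

Up to a constant, the areas (4) are the action variables of Flaschka and McLaughlin [7]. The idea of writing a Gibbs measure in such variables is due to McKean and Vaninsky [8], and action-angle maps were used to find eigenvalue laws of other ensembles in [9]. White noise is invariant under the Korteweg–de Vries flow [10], but invariance does not determine the law of the actions, which are conserved. Coordinates of Birkhoff type for a Dirac operator with white noise were recently constructed in [11], in order to define the cubic Schrödinger flow.

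We prove the following four results. In each, the $\xi_j$ are independent standard exponential variables.

* **Result 1: a ring of scatterers.** Join $N\ge2$ scatterers by bonds of unit length. The spectral variable is the wave number $k$, and cell $m=0,\dots,N-1$ has the transfer matrix
$$M_m=\frac1{\rho_m}\begin{pmatrix}1&-\bar r_m\\-r_m&1\end{pmatrix}\begin{pmatrix}e^{ik}&0\\0&e^{-ik}\end{pmatrix},\qquad \rho_m=\sqrt{1-|r_m|^2}. \tag{5}$$
Let the reflection amplitudes $r_m$ be independent, with density
$$\frac{\beta}{2\pi}(1-|r|^2)^{\beta/2-1},\qquad |r|<1. \tag{6}$$
For $\beta=1,2$ this is the law for a chaotic cavity with two single-mode leads [12], and $\beta\to\infty$ gives the clean ring. Number the gaps by continuity from the clean ring, where $\bar G_j=\{j\pi/N\}$. Then for every $N\ge2$ and $\beta>0$, the areas in one period are $S_j=\pi\xi_j/\beta$, $j=1,\dots,N$.

* **Result 2: a ring with white noise.** Consider $-d^2/dx^2+V$ on a ring of length $L$, where $V$ is Gaussian white noise with $\langle V(x)V(x')\rangle=\sigma^2\delta(x-x')$. For every $L>0$ and $\sigma>0$,
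$$S_n=\frac{\sigma^2L}{4n}\,\xi_n,\qquad n=1,2,\dots \tag{7}$$
The $\xi_n$ are independent of the spatial mean of $V$, and together with this mean they determine the spectrum. Almost surely there is a unique function $\epsilon(E)>0$ with
$$\frac{d\ln\epsilon}{dE}=\frac{4\kappa(E)}{\sigma^2L},\qquad \epsilon(E)\sim\frac{L\sqrt E}{\pi}\quad(E\to\infty). \tag{8}$$
At any flux, the unfolded levels $\epsilon(E_1),\epsilon(E_2),\dots$ form a Poisson process of unit density on $(0,\infty)$. In particular, their form factor is identically $1$.

* **Result 3: the Anderson ring.** In (1) let $V_m=\sigma\omega_m$, where the $\omega_m$ are independent with a fixed common law of mean $0$ and variance $1$. Let $N\to\infty$, and let $\sigma$ and the gap index $n\ge1$ vary so that
$$\frac N2-n\to\infty,\qquad \frac{N\sigma^2}{8\sin^2(\pi n/N)}\to\lambda\in(0,\infty). \tag{9}$$
In the bulk, $\lambda$ is the length of the ring in units of the localization length. For every fixed $J$, jointly in distribution,
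$$\frac{4\sin(\pi(n+j)/N)}{\pi\sigma^2}\,S_{n+j}\to\xi_j,\qquad j=0,\dots,J. \tag{10}$$
The upper half of the band follows from the symmetry $E\to4-E$, $V\to-V$.

* **Result 4: the splittings.** Assume in Result 3 that also $n\to\infty$. Measure the widths of the gaps $G_{n+j}$ in units of the clean mean spacing $d=2\pi\sin(\pi n/N)/N$. They converge, jointly with (10), to variables $s_j$. In terms of the independent Wigner variables $s_j^{\rm W}=\sqrt{8\lambda\xi_j}/\pi$, we have for every $\lambda>0$
$$s_j\le s_j^{\rm W}\ \text{ almost surely},\qquad \langle s_j^{\rm W}-s_j\rangle\le\frac\lambda2\langle s_j^{\rm W}\rangle, \tag{11}$$
$$\langle|s_j-\xi_j|\rangle\le\frac1{\sqrt\lambda}+\frac{2\ln2}{\lambda}. \tag{12}$$

Results 1 and 2 are derived in sections II and III, by different methods. Section IV contains Results 3 and 4, the comparison with (2), and a discussion. A convergence argument is deferred to the appendix.

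## II. ARBITRARY DISORDER – A RING OF SCATTERERS

The distribution (6) is proportional to $P^\beta\,d\Omega$, where

$$P=\prod_m\rho_m,\qquad d\Omega=\prod_m d^2r_m/\rho_m^2 .$$

We shall show that $\ln P$ is linear in the areas, and that the areas are uniformly distributed under $d\Omega$. The coordinates we use are the analogue of those in [7]. For the integrable structure of (5) see [13].

*Bands and gaps.* For real $k$ write $M_{m-1}\cdots M_0(1,1)^T=(u_m,\bar u_m)^T$, so that $u_0=1$ and

$$u_{m+1}=(e^{ik}u_m-\bar r_me^{-ik}\bar u_m)/\rho_m. \tag{13}$$

The ratio $u_{m+1}/(e^{ik}u_m)$ has positive real part. Hence $\vartheta(k)=\arg u_N$ has a branch which is continuous in all variables, equals $Nk$ for the clean ring, and obeys $\vartheta(k+\pi)=\vartheta(k)+N\pi$. The map $u\mapsto(u-\bar r\bar u)/\rho$ preserves oriented area in the $u$ plane, so

$$|u_N|^2\,\vartheta'(k)=\sum_{m<N}|u_m|^2>0. \tag{14}$$

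Define $\mu_j$ and $y_j$ by $\vartheta(\mu_j)=j\pi$ and $u_N(\mu_j)=(-1)^je^{-y_j}$. At $k=\mu_j$ the vector $(1,1)^T$ is an eigenvector of the full transfer matrix. Therefore

$$\Delta(\mu_j)=2(-1)^j\cosh y_j. \tag{15}$$

Let $\mathcal V$ be the $N$-dimensional space of real trigonometric polynomials with frequencies $N,N-2,\dots,-N$ and a real coefficient of $e^{iNk}$. By (5), $\Delta$ belongs to $\mathcal V$, and its leading coefficient is $1/P$.

For $-2<c<2$, Eq. (15) gives a zero of $\Delta-c$ in each interval $(\mu_j,\mu_{j+1})$. The degree allows no further zeros, real or complex. So each of these intervals contains one band, $\mu_j\in\bar G_j$, and $\kappa>0$ off the real axis.

It follows that $\kappa-N\operatorname{Im}k$ is a harmonic function of $\zeta=e^{2ik}$ in the unit disc, with the value $\ln(1/P)$ at $\zeta=0$. The mean value property gives the Thouless-type sum rule

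$$\sum_{j=1}^NS_j=\pi\ln(1/P). \tag{16}$$

*A change of variables.* Parametrize the last scatterer by

$$(1+r_{N-1})/\rho_{N-1}=e^{t+i\phi},\qquad t\in\mathbb R,\quad|\phi|<\pi/2 .$$

With $x=|1+r_{N-1}|$ we have $\rho_{N-1}^2=x(2\cos\phi-x)$ and $x=(1+\tanh t)\cos\phi$. The parametrization is therefore bijective, and

$$d^2r_{N-1}/\rho_{N-1}^2=(1+\tanh t)\,dt\,d\phi. \tag{17}$$

Equation (13) gives $\operatorname{Im}u_N=e^t\operatorname{Im}(e^{i\phi+ik}u_{N-1})$. Where this vanishes, it also gives $|u_N|=e^{-t}|u_{N-1}|$.

We use the following facts on orthogonal polynomials from [14, Secs. 2 and 4]. The sequences $(r_0,\dots,r_{N-2},e^{2i\phi})$ correspond bijectively, as Verblunsky coefficients, to the probability measures $\sum_jp_j\delta_{\zeta_j}$ with $N$ atoms on the unit circle. The orthonormal polynomials are $\varphi_m(e^{2ik})=e^{imk}u_m(k)$ for $m<N$. The atoms are the points $e^{2ik}$ at which $e^{i\phi+ik}u_{N-1}$ is real, so $\zeta_j=e^{2i\mu_j}$. Their product is $(-1)^{N+1}e^{-2i\phi}$. Finally,

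$$d\phi\prod_{m\le N-2}\frac{d^2r_m}{\rho_m^2}={\rm const}\cdot d^N\!\mu\;\frac{dp_1\cdots dp_{N-1}}{p_1\cdots p_N}. \tag{18}$$

The formula for the product, with continuity from the clean ring, gives $\phi=\phi(\mu):=(N+1)\pi/2-\sum_{j=1}^N\mu_j$. Thus $\mu=(\mu_1,\dots,\mu_N)$ lies in

$$\mathcal M=\{\mu_1<\dots<\mu_N<\mu_1+\pi,\ \ |\phi(\mu)|<\pi/2\}.$$

Shifting the labels by one changes $\phi(\mu)$ by $\pi$. Every set of atoms with $e^{2i\phi}\neq-1$ therefore has exactly one labelling in $\mathcal M$.

The matrix $\sqrt{p_j}\,\varphi_m(\zeta_j)$ is unitary, so

$$1/p_j=\sum_{m<N}|u_m(\mu_j)|^2,\qquad \sum_jp_j|u_{N-1}(\mu_j)|^2=1. \tag{19}$$

The function $\operatorname{Im}u_N$ is a multiple of $\Pi_\mu(k)=\prod_j\sin(k-\mu_j)$. By (14) and (19), its derivative at $\mu_j$ has modulus $e^{y_j}/p_j$. This determines $p_j$ up to normalization, and the second relation in (19) then determines $t$. With $C_j=|\Pi_\mu'(\mu_j)|$ we obtain

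$$p_j=\frac{e^{y_j}/C_j}{\sum_ie^{y_i}/C_i},\qquad e^{2t}=\frac{\sum_je^{y_j}/C_j}{\sum_je^{-y_j}/C_j}. \tag{20}$$

At fixed $\mu$ we have $\ln(p_j/p_N)=y_j-y_N+{\rm const}$. Adding a number to every $y_j$ adds the same number to $t$. So $y\mapsto(p,t)$ is a bijection, with $d^Ny=dt\,dp_1\cdots dp_{N-1}/(p_1\cdots p_N)$. Consequently $(\mu,y)\in\mathcal M\times\mathbb R^N$ are global coordinates, and

$$d\Omega={\rm const}\cdot(1+\tanh t)\,d^N\!\mu\,d^Ny. \tag{21}$$

*The distribution of the areas.* The leading coefficient of $\Pi_\mu$ is $\pm2^{-N}ie^{i\phi(\mu)}$, which is not real for $\mu\in\mathcal M$. Hence no nonzero element of $\mathcal V$ vanishes at all the $\mu_j$, and (15) determines $\Delta$.

In particular, $\Delta$ does not depend on the signs of the $y_j$. By (20), reversing all the signs reverses $t$. When we integrate a function of $\Delta$, we may therefore drop $\tanh t$ from (21) and restrict to $y_j>0$, at the cost of a constant factor.

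Let $\mathcal O\subset\mathcal V$ be the set of traces of rings with all gaps open. For fixed $\mu\in\mathcal M$, the map $y\mapsto\Delta$ is a diffeomorphism from $(0,\infty)^N$ onto an open subset of $\mathcal V$ contained in $\mathcal O$.

Conversely, let $\Delta\in\mathcal O$. We claim that the box $\bar G_1\times\dots\times\bar G_N$ lies in $\mathcal M$. It is connected and meets $\mathcal M$, so otherwise it would contain a point $\mu$ with $\cos\phi(\mu)=0$. Subtracting a real multiple of $\Pi_\mu$ from $\Delta$ would then leave a trigonometric polynomial of degree at most $N-2$ with $2N$ sign changes per period $2\pi$. This is impossible.

Thus $\Delta$ determines the numbering of its gaps, and every $\mu\in\prod_jG_j$, with $y_j=\kappa(\mu_j)$, gives back $\Delta$. In particular $\mathcal O$ is open. In linear coordinates $c_1,\dots,c_N$ on $\mathcal V$, the image of $d\Omega$ has on $\mathcal O$ a density proportional to

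$$\mathcal J=\int_{G_1\times\dots\times G_N}\left|\det\frac{\partial\kappa(\mu_j)}{\partial c_i}\right|d^N\!\mu=\left|\det\frac{\partial S_j}{\partial c_i}\right|. \tag{22}$$

To obtain the second equality, note that the first determinant does not vanish on the box. It therefore has constant sign, and each row can be integrated separately. Differentiation under the integral in (4) is allowed because the gap edges are simple zeros of $\Delta^2-4$, at which $\kappa=0$.

Since $\mathcal J>0$, the map $S:\mathcal O\to(0,\infty)^N$ is a local diffeomorphism. It is also proper. Indeed, if $S$ converges in $(0,\infty)^N$, then (16) keeps the $r_m$ in a compact subset of the disc. A subsequence converges, and its limit has open gaps because $S$ is continuous in the $r_m$.

A proper local diffeomorphism onto a connected space is a covering with a constant finite number of sheets. By (22), the image of $d\Omega$ under $S$ is therefore a multiple of Lebesgue measure. By (16), the weight $P^\beta$ equals $\prod_je^{-\beta S_j/\pi}$. This proves Result 1.

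## III. ARBITRARY DISORDER – A RING WITH WHITE NOISE

Rescaling to $L=1$ replaces $E$ by $L^2E$ and $\sigma^2$ by $\sigma^2L^3$, so it suffices to treat $L=1$. Write $V=Q'$ with $Q$ continuous. The pair $(\psi,\psi'-Q\psi)$ obeys a linear differential equation with continuous coefficients. This defines the transfer matrix as a continuous function of $Q$.

The mean $\bar V$ only shifts the spectrum, and it is independent of $v=V-\bar V$. Let $\mathsf e_n=\sqrt2\cos2\pi nx$ and $\mathsf e_{-n}=\sqrt2\sin2\pi nx$ for $n\ge1$, and denote the $L^2$ pairing by $(\cdot,\cdot)$. The coefficients $v_j=(v,\mathsf e_j)$ are independent centred Gaussians of variance $\sigma^2$. Almost surely $v$ belongs to the Sobolev space $X=H_0^{-1}$, where the subscript means zero mean.

We use the Birkhoff map of Kappeler and Pöschel, extended to $X$ by Kappeler, Möhr and Topalov [15]. A convenient statement is in [16, Theorem 1.1 and Sec. 2]. Composing it with the inverse of its differential at $0$ gives a map $\Psi=\sum_j\Psi_j\mathsf e_j$ with the following properties.

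1. $\Psi$ is a real analytic diffeomorphism of $X$, and it restricts to one of $L_0^2$.
2. $\Psi$ is canonical: $(\nabla\Psi_i,\partial_x\nabla\Psi_j)=(\mathsf e_i,\partial_x\mathsf e_j)$.
3. $\Psi_n^2+\Psi_{-n}^2=8nS_n$. (The action in [16] is $I_n=2S_n/\pi$.)
4. $(\Psi(v),\Psi(v))=(v,v)$ for $v\in L_0^2$.
5. Potentials in $X$ with the same $S_n$ have the same $\Delta$, and their levels satisfy $E_n\sim\pi^2n^2$.

We shall show that $\Psi(v)$ is again white noise. Properties 2 and 4 suggest this, but they do not apply directly: $(v,v)$ is almost surely infinite, and $X$ carries no Liouville measure. We use instead the integration by parts known as the classical KMS condition [17], applied locally so that no growth estimate on $\Psi$ is needed.

*Integration by parts.* Fix $j$, choose $c$ with $c\,\partial_x\mathsf e_{-j}=\mathsf e_j$, and set $Z=c\,\partial_x\nabla\Psi_{-j}$. The gradient lies in the dual space $H_0^1$, so $Z$ is an analytic map from $X$ to $L_0^2$. Property 2, and the derivative of property 4 along $Z$, give

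$$d\Psi(v)Z(v)=\mathsf e_j\quad(v\in X),\qquad (v,Z(v))=\Psi_j(v)\quad(v\in L_0^2). \tag{23}$$

Call a ball $U\subset X$ *good* if $v$, $d\Psi(v)$ and $Z(v)$ are bounded on $\Psi^{-1}(U)$. By continuity, every point is the centre of a good ball. Let $f$ be a bounded $C^1$ function with bounded derivative, supported in a good ball, and put $F=f\circ\Psi$.

Let $\mathcal P_M$ project onto the modes $|i|\le M$, and write $v^M=\mathcal P_Mv$. On the range of $\mathcal P_M$, the vector field $\mathcal P_MZ$ is a constant antisymmetric matrix times a gradient. Its divergence therefore vanishes. The restriction of $F$ has compact support. Gaussian integration by parts and (23) give

$$\big\langle dF(v^M)\,\mathcal P_MZ(v^M)\big\rangle=\sigma^{-2}\big\langle F(v^M)\,\Psi_j(v^M)\big\rangle. \tag{24}$$

Both integrands are bounded uniformly in $M$, and they converge because $v^M\to v$ in $X$. Let $\nu$ be the law of $w=\Psi(v)$. By the first relation in (23), the limit of (24) is

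$$\int\frac{\partial f}{\partial w_j}\,d\nu=\sigma^{-2}\int w_jf\,d\nu. \tag{25}$$

*Identification of the law.* Put $\tilde\nu=e^{w_j^2/2\sigma^2}\nu$. Applying (25) to $fe^{w_j^2/2\sigma^2}$ gives $\int(\partial f/\partial w_j)\,d\tilde\nu=0$.

Fix $w^0\in X$ and $t\in\mathbb R$. By compactness, all balls of a sufficiently small radius centred on the segment from $w^0$ to $w^0+t\mathsf e_j$ are good. For $f$ supported in the first of these balls, $\int f(w-s\mathsf e_j)\,d\tilde\nu$ is then constant as $s$ runs from $0$ to $t$. Such $f$ include the products of a bump function with smooth cylinder functions, which determine a measure near $w^0$.

So $\tilde\nu$ agrees with its translate by $t\mathsf e_j$ near every point. Since $X$ is separable, they agree everywhere. Hence $\tilde\nu$ is the product of Lebesgue measure in $w_j$ and a measure in the other coordinates.

Under $\nu$, the coordinate $w_j$ is therefore a centred Gaussian of variance $\sigma^2$, independent of all the others. This holds for every $j$. Property 3 now gives (7), and property 5 shows that $\bar V$ and the $\xi_n$ determine the spectrum.

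*Unfolding.* At any flux the level $E_n$ lies in the $n$th band, where $\kappa=0$. Every positive solution of the differential equation in (8) therefore satisfies

$$n\ln\frac{\epsilon(E_{n+1})}{\epsilon(E_n)}=\xi_n .$$

For the points $\Gamma_1<\Gamma_2<\dots$ of a unit Poisson process, the variables $n\ln(\Gamma_{n+1}/\Gamma_n)$ are independent standard exponentials (Rényi's representation), and $\Gamma_n/n\to1$. Consequently the limits

$$\Gamma_n=\lim_{m\to\infty}m\exp\Big(-\sum_{j=n}^{m-1}\xi_j/j\Big),$$

formed with our $\xi_j$, exist almost surely and are a unit Poisson process.

The ratio $\epsilon(E_n)/\Gamma_n$ does not depend on $n$. Since $\epsilon$ is monotone and $\Gamma_n\sim n\sim\sqrt{E_n}/\pi$, the normalization in (8) holds precisely when this ratio is $1$. This completes the proof of Result 2.

## IV. COMPARISON WITH THE LIMITING REGIMES AND DISCUSSION

### A. The Anderson ring

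Set $k=\pi n/N$ and $E=2-2\cos k+zd$, where $d=2\pi\sin k/N$. Write $\psi_l=(a_me^{ikl}-b_me^{-ikl})/2i$ for $l=m,m+1$. Equation (1) becomes

$$\binom{a_m}{b_m}=\left[1+\Big(\frac{\pi z}N-\frac{V_m}{2\sin k}\Big)R\Big(\frac mN\Big)\right]\binom{a_{m-1}}{b_{m-1}},\qquad R(t)=i\begin{pmatrix}1&-e^{-2\pi int}\\e^{2\pi int}&-1\end{pmatrix}. \tag{26}$$

Let $Y^z(t)$ be the product of the first $\lfloor Nt\rfloor$ of these matrices. Then $(-1)^n\Delta=\operatorname{Tr}Y^z(1)$.

We compare this with the white-noise ring with $L=1$ and $\sigma^2=8\lambda\pi^2n^2$. There we set $k=\pi n$, $E=k^2+2\pi kz$ and

$$\psi=(ae^{ikt}-be^{-ikt})/2i,\qquad \psi'=k(ae^{ikt}+be^{-ikt})/2 .$$

Again $(-1)^n\Delta=\operatorname{Tr}Y^z(1)$, where now $Y^z(0)=1$ and

$$dY^z=R(t)\,Y^z\,(\pi z\,dt-\sqrt{2\lambda}\,dB). \tag{27}$$

Here $B$ is a standard Brownian motion. There is no Itô correction because $R^2=0$. By Result 2, the areas of the gaps $G_{n+j}$ of this ring, measured in $z$, are independent exponentials with means $\lambda n/(n+j)$.

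By passing to subsequences, we may assume that $n$ is constant or tends to infinity. The appendix shows that for constant $n$ the areas of (26) converge to those of (27). For $n\to\infty$, the areas and widths of both rings converge to those of the Itô equation found in [3],

$$dY^z=i\left[\pi z\sigma_3\,dt+\sqrt{2\lambda}\begin{pmatrix}dB&-d\bar W\\dW&-dB\end{pmatrix}\right]Y^z. \tag{28}$$

Here $\sigma_3=\operatorname{diag}(1,-1)$, and $W$ is a complex Brownian motion independent of $B$, with $\langle|W(t)|^2\rangle=t$. Taking this limit along (27) identifies the areas of (28) as $\lambda\xi_j$. In both cases, restoring the energy unit $d$ gives (10). This proves Result 3.

### B. From the Wigner surmise to Poisson statistics

From now on $\kappa$ and $G_j$, $j\in\mathbb Z$, refer to (28), and $D(z)=\operatorname{Tr}Y^z(1)$. By the appendix, the $G_j$ are disjoint intervals whose union is $\{z\in\mathbb R:|D(z)|>2\}$. They have widths $s_j$ and areas $\lambda\xi_j$.

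For a solution vector $(a,b)^T$ of (28), with $y=\operatorname{Im}z$, Itô's formula gives

$$\begin{aligned}d|a|^2&=\big[-2\pi y|a|^2+2\lambda(|a|^2+|b|^2)\big]dt+dM,\\ d|b|^2&=\big[+2\pi y|b|^2+2\lambda(|a|^2+|b|^2)\big]dt+dM.\end{aligned} \tag{29}$$

The martingale $M$ is the same in both lines, and $(dM)^2=4\lambda|ab|^2dt$.

*The pathwise bound.* We use the semicircle estimate of quasi-momentum theory [18], and include its proof. For $y>0$, Eq. (29) shows that the form $q=|b|^2-|a|^2$ obeys $dq/dt\ge2\pi y\,q$. Iterating $Y^z(1)$ on the vector $(0,1)^T$ gives $\kappa(z)\ge\pi y$. By reflection, $\kappa(z)\ge\pi|\operatorname{Im}z|$ everywhere.

For a nonempty gap $G_j=(z_-,z_+)$, put

$$h(z)=\pi\operatorname{Re}\sqrt{(z-z_-)(z_+-z)} .$$

Both $h$ and $\kappa$ are harmonic on $(\mathbb C\setminus\mathbb R)\cup G_j$. On the boundary of this domain $h=0\le\kappa$, and at infinity $h-\pi|\operatorname{Im}z|\to0$. The maximum principle gives $h\le\kappa$. Integrating over the gap yields $\pi^2s_j^2/8\le\lambda\xi_j$, which is the first part of (11).

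*Averages over a gap.* For real $c$, the family $e^{-i\pi ct\sigma_3}Y^{z+c}(t)$ solves (28) with $dW$ replaced by $e^{2\pi ict}dW$. It therefore has the same law as $Y^z(t)$, a symmetry noted in [3].

The case $c=1$ says that shifting $z$ and the gap labels by one preserves the law. Cutting $G_j$ at the integers and shifting the pieces into $[0,1]$, we obtain for $f\ge0$

$$\Big\langle\int_{G_j}f(\kappa)\,dz\Big\rangle=\int_0^1\big\langle f(\kappa(z))\,\mathbf 1_{\kappa(z)>0}\big\rangle\,dz. \tag{30}$$

Let $(a,b)^T$ be the first column of $Y^0(t)$, and write $|a|=\cosh\eta$, $|b|=\sinh\eta$. By the symmetry with general $c$, $D(c)$ has the law of $2\operatorname{Re}(e^{i\pi c}a(1))$. On the right of (30) we may thus replace $|D|/2$ by $|a(1)||\cos\theta|$, where $\theta$ is an independent uniform angle.

*The Wigner side.* With $f=1$, Eq. (30) gives

$$\langle s_j\rangle=\frac2\pi\langle\arctan\sinh\eta(1)\rangle .$$

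The quantity $\eta^2$ is a smooth function of $|b|^2$. By (29) there is a Brownian motion $\tilde B$ with

$$d(\eta^2)=2\sqrt{\lambda\eta^2}\,d\tilde B+\lambda(1+2\eta\coth2\eta)\,dt .$$

The drift is at least $2\lambda$. The comparison theorem [19] shows that $\eta^2$ dominates the solution with constant drift $2\lambda$. That solution is a squared Bessel process, whose value at $t=1$ has the law of $2\lambda\xi$. The function $\arctan\sinh x$ is increasing and is at least $x-x^3/6$ for $x\ge0$. Hence

$$\langle s_j\rangle\ge\sqrt{2\lambda/\pi}\,(1-\lambda/2).$$

Since $\langle s_j^{\rm W}\rangle=\sqrt{2\lambda/\pi}$, this completes (11).

*The Poisson side.* By (29), $\ln|a|-\lambda t$ is a martingale with quadratic variation at most $\lambda t$. So $\langle|\ln|a(1)|-\lambda|\rangle\le\sqrt\lambda$. With the replacement made after (30), Eq. (3) gives

$$\ln|\cos\theta|\le\kappa-\ln|a(1)|\le\ln2 .$$

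As $\langle\ln|\cos\theta|\rangle=-\ln2$, the mean of $|\kappa-\ln|a(1)||$ is at most $2\ln2$. Finally,

$$\lambda|s_j-\xi_j|\le\int_{G_j}|\kappa-\lambda|\,dz ,$$

and (30) gives (12). Result 4 is proved.

We can now compare with [1]. A doublet contributes $\langle\cos(2\alpha\,\pi s_j/\sqrt{8\lambda})\rangle$ to the long-time form factor, and (2) results from replacing $s_j$ by $s_j^{\rm W}$. By (11),

$$\Big|\big\langle\cos(2\alpha\,\pi s_j/\sqrt{8\lambda})\big\rangle-A(2\alpha)\Big|\le\frac{\sqrt\pi}2\,\alpha\lambda. \tag{31}$$

This bounds the error of the perturbative doublet term to all orders. Equation (11) also gives $\mathrm{Prob}(s_j\le x)\ge1-e^{-\pi^2x^2/8\lambda}$ for every $\lambda$. Repulsion within a doublet is therefore never stronger than linear, whereas on the open chain it is stronger than any power [3].

To summarize, the Wigner surmise for the splittings and the Poisson law for localized levels are two limits of one exponential law for the gap areas. Several questions remain open. The unfolding (8) depends on the sample, and we have not computed the full form factor for the usual unfolding by the mean density. For the lattice we have treated only finite positive $\lambda$, and we have excluded the band centre, where the gaps $m$ and $N-m$ are neighbours and have equal widths to first order. All the arguments use a single channel. It would be interesting to know whether the multichannel billiards and graphs of [1] possess similar independent variables.

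## APPENDIX

We prove the convergence used in section IV A. In the bulk, the convergence of the transfer matrices is that of [3]. We give an argument which covers all of (9), and then pass to the numbered gaps.

*Transfer matrices.* Equations (26) and (27) both have the form $dY=d\mathcal X\,Y(t-)$. The process $\mathcal X$ is the sum of a deterministic drift and a martingale with independent increments. The variation of the drift and the variance of the martingale are uniformly bounded.

For constant $n$, the functional central limit theorem shows that the process $\mathcal X$ of (26) converges to that of (27). For $n\to\infty$ we use

$$\Big|\frac1N\sum_{m\le Nt}e^{2ikm}\Big|\le\frac1{N\sin k},\qquad\Big|\frac1N\sum_{m\le Nt}e^{4ikm}\Big|\le\frac1{N\sin2k}.$$

Both bounds tend to zero by (9), and so do the corresponding integrals for (27). The oscillating terms therefore disappear from the drift and the covariances. For both rings, $\mathcal X$ converges to the process driving (28).

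Under the uniform bounds just stated, convergence of the driving processes implies convergence of the solutions [20, Theorem 5.4]. It holds uniformly in $t$ and jointly for finitely many $z$. Gronwall's inequality bounds $\langle\|Y^z(1)\|^2\rangle$ uniformly on compact sets of complex $z$. The entire functions $Y^z(1)$ are therefore tight.

By the Skorokhod representation we may assume that, almost surely, $Y^z(1)$ converges locally uniformly in $z$ and the paths converge for all rational $z$.

*Numbering of the gaps.* For real $z$, let $a^z(t)$ be the first component of $Y^z(t)(1,1)^T$, interpolated linearly on the lattice. The second component is its conjugate, so $a^z(t)\ne0$. Let $\vartheta(z)$ be its argument at $t=1$, followed continuously from $0$ at $t=0$.

For either ring this is a Prüfer phase. It increases strictly with $z$, and it is a multiple of $\pi$ exactly at the Dirichlet levels. For $V=0$ the $n$th Dirichlet level lies at $z=0$, where $\vartheta=0$. By continuity in $V$, the $(n+j)$th Dirichlet level is always the solution $\mu_j$ of $\vartheta(z)=j\pi$. By the usual interlacing it lies in $\bar G_{n+j}$.

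The convergence of the transfer matrices implies that $\vartheta$ converges locally uniformly to a nondecreasing real analytic function. For constant $n$, the limit is the strictly increasing phase of (27).

For (28), the symmetry stated before (30) shows that $\vartheta(c)-\pi c$ has the law of $\vartheta(0)$ for every integer $c$. The limit is then unbounded in both directions, and by analyticity it is strictly increasing.

In both cases the $\mu_j$ converge. The limit $D$ of $(-1)^n\Delta$ satisfies $(-1)^jD(\mu_j)\ge2$.

*Areas and widths.* Let $I_j=[\mu_{j-1},\mu_{j+1}]$ be formed with the limiting points. If $n$ is constant and $n+j=1$, take instead a left endpoint below the limiting spectrum. At both endpoints $(-1)^jD\le-2$, and $I_j$ contains $\mu_j$ but not $\mu_{j\pm2}$.

Sufficiently far along the sequence, $G_{n+j}$ is therefore exactly the part of $I_j$ on which $(-1)^{n+j}\Delta>2$. Its area and width are the integrals over $I_j$ of

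$$\operatorname{arccosh}\max\big(1,(-1)^{n+j}\Delta/2\big)\qquad\text{and}\qquad\mathbf 1_{(-1)^{n+j}\Delta>2}.$$

Both integrals converge. For the second we use that $D$ is a nonconstant entire function, so that $D=\pm2$ only on a discrete set. The limits are the area and the width of

$$G_j=\{z\in I_j:(-1)^jD(z)>2\}.$$

This set is an interval, because before the limit $|\Delta|$ has a single local maximum in each gap. For (28), the $G_j$ are disjoint and cover $\{|D|>2\}$ by construction. Finally, $\Delta-c$ has only real zeros for $-2\le c\le2$. By Hurwitz's theorem the same holds for $D-c$, so the limiting $\kappa$ is harmonic off the real axis.
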